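# Domination and the cost of scalarization in monotone vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone, cone-convex vector equilibrium problems on compact convex sets, under the usual semicontinuity assumptions. Every feasible point is dominated by a weakly efficient solution if the ordering cone has interior points, and by a limit of Henig efficient solutions if the cone has a base. For a fixed number $m\ge2$ of criteria, a solid cone and bifunctions bounded by 1, we determine the worst-case cost of domination up to an error $\varepsilon$, over feasible sets of all dimensions. Dominating all feasible points takes the convex hull of $\Theta(\varepsilon^{-(m-1)})$ points, or a list of $\Theta(\varepsilon^{-2(m-1)})$ points. Finding an approximate solution that approximately dominates one given point takes $\Theta(\log(1/\varepsilon))$ scalar problems if $m=2$, and $\Theta(\varepsilon^{-(m-2)})$ if $m\ge3$. For monotone affine vector variational inequalities on a cube, with the componentwise order and $\varepsilon$ given in binary, the last task is polynomial for two criteria and PPAD-complete for three or more.

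*Keywords:* Vector equilibrium problems; Scalarization; Domination property; Henig efficient solution; Vector variational inequalities; Complexity

## 1. Introduction

Let $X$ be a real Hausdorff topological vector space. Let $Y$ be a real locally convex Hausdorff space, ordered by a closed convex pointed cone $C$; we write $u\le v$ if $v-u\in C$. Given a convex set $A\subset X$ and a mapping $F:A\times A\to Y$, the vector equilibrium problem (VEP) asks for $x\in A$ such that
$$F(x,y)\notin -P\quad\text{for all }y\in A.$$
The choice $P=C\setminus\{0\}$ gives the efficient solutions, and $P=\operatorname{int}C$ gives the weakly efficient solutions.

Gong [12] treated constraint sets $A=\{x\in X_0: g(x)\in K\}$ under convexity and a Slater condition. He proved that a point is a weakly or properly efficient solution exactly when, for suitable multipliers, it minimizes a scalar Lagrangian. The vector problem thus becomes a continuum of scalar problems. Scalarization underlies the connectedness theorems in [11,16] and the density theorem of Gong and Yao [13] for strictly monotone problems.

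These results start from a solution and produce a multiplier. To use them in the other direction, one needs answers to three questions. Can every feasible point be improved to a solution? How many scalar problems account for the whole vector problem? How hard is it to find the right multiplier?

For convex vector optimization, where $F(x,y)=f(y)-f(x)$, the answers are known. The first is the domination property [15]. The second comes from polyhedral approximation [5] and the theory of approximate Pareto sets [9,14,21]. The third is a concave maximization problem. All three use the objective $f$. An equilibrium problem has no objective, and the relation $F(x,y)\le0$ need not be transitive.

We answer the three questions for monotone problems on compact sets. Theorem 3.1 establishes the domination property. For bounded problems with $m$ criteria, Theorems 3.2–3.4 give the last column of the following table. The terms are defined in Section 2.

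| Worst-case number of | Convex optimization | Monotone VEP |
|---|---|---|
| points whose convex hull $\varepsilon$-dominates $A$ | $O(\varepsilon^{-(m-1)/2})$ | $\Theta(\varepsilon^{-(m-1)})$ |
| points that $\varepsilon$-dominate $A$ | $O(\varepsilon^{-(m-1)})$ | $\Theta(\varepsilon^{-2(m-1)})$ |
| scalar problems needed to find an $\varepsilon$-solution that $\varepsilon$-dominates a given point ($m\ge3$) | $O(\log(1/\varepsilon))$ | $\Theta(\varepsilon^{-(m-2)})$ |

The upper bounds do not depend on $X$, which may be infinite dimensional. The lower bounds are attained by linear vector variational inequalities on simplices whose dimension grows as $\varepsilon\to0$. Theorem 4.1 shows that choosing the multiplier remains hard when all data are given explicitly and every scalar problem is solvable in polynomial time. We know of no earlier results of these kinds for vector equilibrium problems.

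Several ideas are borrowed. Our fixed point step follows the Gale–Nikaido–Debreu lemma [8], with monotonicity supplying Walras' law; it is also close to Blackwell's treatment of vector payoffs [3]. Efficiency for bilinear skew-symmetric criteria was characterized by multipliers in [2]. We use the bisection method and the lower bounds for Brouwer fixed points from [6,7,17], and Mehta's simulation of circuits by complementarity problems [19].

## 2. Preliminaries and definitions

Let $C^*$ be the dual cone of $C$. If $e\in\operatorname{int}C$, put
$$\Lambda=\{\lambda\in C^*:\lambda(e)=1\}.$$
This set is convex and weak* compact, and it generates $C^*$. If $C$ has a base $B$, that is, a convex set generating $C$ with $0\notin\operatorname{cl}B$, put
$$C^\Delta(B)=\{\lambda\in C^*:\ \inf\lambda(B)>0\}.$$
This set is nonempty and convex. A point $x\in A$ is a Henig efficient solution if $F(x,A)$ misses $-\operatorname{int}\operatorname{cone}(B+U)$ for a sufficiently small convex neighborhood $U$ of $0$. We write $V_W$ and $V_H$ for the sets of weakly efficient and Henig efficient solutions.

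We use two assumptions.

**(A1)** *The set $A$ is nonempty and convex. For all $x,y\in A$, the mapping $F(x,\cdot)$ is $C$-convex, $F(x,x)=0$, and $F(x,y)+F(y,x)\le0$ (monotonicity).*

**(A2)** *The set $A$ is compact, each $F(x,\cdot)$ is $C$-lower semicontinuous, and each $\lambda F(\cdot,y)$, $\lambda\in C^*$, is upper semicontinuous on segments.*

Here $f$ is $C$-lower semicontinuous if, for every point $s$ and every neighborhood $U$ of $0$, we have $f(s')\in f(s)+U+C$ for all $s'$ near $s$.

The *scalar problem* with multiplier $\lambda\in C^*$ has the solution set
$$S(\lambda)=\{s\in A:\ \lambda F(s,y)\ge0\text{ for all }y\in A\}.$$

**Lemma 2.1.** (See [12, Theorems 3.1 and 3.2], with $X_0=A$ and $g\equiv1$.) *Assume* (A1). *If $\operatorname{int}C\ne\emptyset$, then $V_W=\bigcup_{\lambda\in\Lambda}S(\lambda)$. If $C$ has a base $B$, then $V_H=\bigcup_{\lambda\in C^\Delta(B)}S(\lambda)$.*

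The next lemma is standard (cf. [4]).

**Lemma 2.2.** *Assume* (A1) *and* (A2), *and let $\lambda\in C^*$. Then $S(\lambda)$ is nonempty, compact and convex, and*
$$S(\lambda)=\{s\in A:\ \lambda F(y,s)\le0\text{ for all }y\in A\}.\tag{1}$$

**Proof.** Put $\varphi=\lambda F$. The right side of (1) is compact and convex, and it contains $S(\lambda)$ by monotonicity. Let $s$ belong to it, and put $y_\tau=(1-\tau)s+\tau y$ for $y\in A$ and $0<\tau\le1$. Then
$$0=\varphi(y_\tau,y_\tau)\le(1-\tau)\varphi(y_\tau,s)+\tau\varphi(y_\tau,y)\le\tau\varphi(y_\tau,y).$$
Dividing by $\tau$ and letting $\tau\to0$ gives $\varphi(s,y)\ge0$. This proves (1).

For $y_1,\dots,y_r\in A$, every probability vector $\alpha$ satisfies $\sum_{k,l}\alpha_k\alpha_l\varphi(y_k,y_l)\le0$. By the minimax theorem, some probability vector $\beta$ satisfies $\sum_l\beta_l\varphi(y_k,y_l)\le0$ for all $k$. Hence $\varphi(y_k,\sum_l\beta_ly_l)\le0$ for all $k$. Compactness now gives $S(\lambda)\ne\emptyset$. □

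**Definition 2.1.** A point $s\in A$ *dominates* $x\in A$ if $F(x,s)\le0$.

For the quantitative results, fix $Y$ of dimension $m\ge2$ and $e\in\operatorname{int}C$, and put $d=m-1$. Since $C$ is pointed, $\Lambda$ has interior points in the hyperplane $\lambda(e)=1$. Choose affine coordinates $t\in\mathbb R^d$ on this hyperplane such that
$$[-1,2]^d\subset\Lambda .$$
We identify $Y$ with the space of affine functions of $t$. Then $e$ is the constant $1$, and $u\le v$ means that $u(t)\le v(t)$ on $\Lambda$. We write $F_t(x,y)$ for the value of $F(x,y)$ at $t$, and $S(t)$ for the corresponding scalar solution set.

Put $\|u\|=\max_\Lambda|u|$, and let $|\cdot|$ denote the Euclidean norm of vectors. Since $\Lambda$ contains a unit ball, $|\nabla u|\le\|u\|$.

Let $\mathcal M$ be the class of all problems, in all spaces $X$, that satisfy (A1), (A2) and $\|F(x,y)\|\le1$ on $A\times A$. The constants in $O$, $\Omega$ and $\Theta$ depend only on $(Y,C,e)$, and $\varepsilon>0$ is small.

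**Definition 2.2.** A point $s\in A$ *$\varepsilon$-dominates* $x$ if $F(x,s)\le\varepsilon e$. A subset of $A$ *$\varepsilon$-dominates $A$* if every $x\in A$ is $\varepsilon$-dominated by one of its points. A point $s\in A$ is an *$\varepsilon$-solution*, with multiplier $t\in\Lambda$, if
$$F_t(y,s)\le\varepsilon\quad\text{for all }y\in A.$$

By Lemmas 2.1 and 2.2, the $0$-solutions are exactly the weakly efficient solutions.

**Definition 2.3.** A *scalarization method* is given $A$, a point $x\in A$ and the mapping $F(x,\cdot)$. It chooses multipliers $t\in\Lambda$ adaptively. For each one, an oracle returns some $s\in S(t)$ and the mapping $F(s,\cdot)$. The method must output an $\varepsilon$-solution that $\varepsilon$-dominates $x$, whichever solutions the oracle returns. Its cost is the number of queries.

For $h=1/n$, where $n$ is a positive integer, let $G=\{0,h,\dots,1\}^d$. Let $D\subset\mathbb R^d$ consist of $0$, the coordinate vectors and their negatives. Call $v:G\to D$ *admissible* if $k+hv(k)\in G$ for every $k\in G$, and $v(k)=-v(k')\ne0$ never occurs with $\|k-k'\|_\infty\le h$.

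**Lemma 2.3.** (See [6,7].) *Every admissible map has a zero. For fixed $d\ge2$, a randomized algorithm that finds a zero of every admissible map with probability at least $2/3$ needs $\Omega(n^{d-1})$ evaluations in the worst case.*

For $d=1$ the bound is $\Omega(\log n)$. Indeed, the $n+1$ maps $k\mapsto\operatorname{sign}(a-k)$, $a\in G$, are admissible, and an algorithm with $q$ evaluations and fixed random choices succeeds on at most $3^q$ of them.

A *linear circuit* is built from rational constants, addition, multiplication by rational constants, and $\max$. For the complexity class PPAD, see [10].

**Lemma 2.4.** (See [19].) *It is PPAD-hard to find a fixed point of a map $[0,1]^2\to[0,1]^2$ given by a linear circuit.*

## 3. Domination and scalarization

We first prove the domination property, for general $Y$.

**Theorem 3.1.** *Assume* (A1) *and* (A2), *and let $x\in A$.*

(i) *If $\operatorname{int}C\neq\emptyset$, then $x$ is dominated by a point of $V_W$.*

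(ii) *If $C$ has a base $B$, then $x$ is dominated by a point of $\operatorname{cl}V_H$.*

**Proof.** Let $\Gamma=\Lambda$ in case (i) and $\Gamma=C^\Delta(B)$ in case (ii). Put $V=\bigcup_{\lambda\in\Gamma}S(\lambda)$, and fix $\mu_1,\dots,\mu_r\in\Gamma$. We claim that some $s\in V$ satisfies
$$\mu_kF(x,s)\le0,\qquad k=1,\dots,r.\tag{2}$$

Suppose not. For $\alpha$ in the standard simplex $\Delta\subset\mathbb R^r$, put $\lambda_\alpha=\sum_k\alpha_k\mu_k\in\Gamma$. The set
$$\{u\in\mathbb R^r:\ \text{some }s\in S(\lambda_\alpha)\text{ has }\mu_kF(x,s)\le u_k\text{ for all }k\}$$
is nonempty, closed, convex and stable under adding $\mathbb R^r_+$. It does not contain $0$. By strict separation, there is $\beta\in\Delta$ such that $\alpha$ belongs to
$$U_\beta=\{\alpha'\in\Delta:\ \lambda_\beta F(x,s)>0\text{ for all }s\in S(\lambda_{\alpha'})\}.$$
By (1), the set $\{(\alpha',s):s\in S(\lambda_{\alpha'})\}$ is closed in $\Delta\times A$. So the complement of $U_\beta$ is the projection of a compact set, and $U_\beta$ is open.

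Take a finite cover of $\Delta$ by sets $U_{\beta^j}$ and a subordinate partition of unity $(\varphi_j)$. Brouwer's theorem gives $\alpha=\sum_j\varphi_j(\alpha)\beta^j$. Then $\lambda_\alpha F(x,s)>0$ for all $s\in S(\lambda_\alpha)$, contrary to Lemma 2.2. This proves (2).

By compactness, some $s\in\operatorname{cl}V$ satisfies $\mu F(x,s)\le0$ for all $\mu\in\Gamma$. This inequality extends to every $\mu\in C^*$. In case (i) this follows by scaling. In case (ii), apply it to $\mu+\tau\mu_0$, with $\mu_0\in\Gamma$, and let $\tau\downarrow0$. Since $C$ is closed and convex, $F(x,s)\le0$. With Lemma 2.1, this proves (ii).

For (i), it remains to show that $V$ is closed. Let $s_\nu\in S(\lambda_\nu)$ be a net converging to a point $s'$. Passing to a subnet, we may assume that $\lambda_\nu\to\lambda\in\Lambda$ in the weak* topology. For $y\in A$ and $\gamma>0$, eventually $F(y,s')\le F(y,s_\nu)+\gamma e$, so $\lambda_\nu F(y,s')\le\gamma$. Hence $\lambda F(y,s')\le0$, and $s'\in S(\lambda)$ by (1). □

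**Corollary 3.1.** *Assume* (A1) *and* (A2), *and let $C$ have a base. For every efficient solution $x$ there is $s\in\operatorname{cl}V_H$ with $F(x,s)=0$.*

This is an Arrow–Barankin–Blackwell theorem [1] for problems that need not be strictly monotone.

We now turn to the class $\mathcal M$.

**Theorem 3.2.** *There is a set of $O(\varepsilon^{-(m-1)})$ multipliers $t_j\in\Lambda$ with the following property. For every problem in $\mathcal M$ and every choice of $s_j\in S(t_j)$, the convex hull of the points $s_j$ contains a set of $O(\varepsilon^{-2(m-1)})$ points that $\varepsilon$-dominates $A$ and consists of $\varepsilon$-solutions.*

**Proof.** Put $\delta=\varepsilon/4$, and let $\{t_j\}$ be a maximal $\delta$-separated subset of $\Lambda$. It has $O(\delta^{-d})$ points. For $t\in\Lambda$, put
$$\beta_j(t)=\max\{0,\,2\delta-|t-t_j|\},\qquad \varphi_j(t)=\frac{\beta_j(t)}{\sum_k\beta_k(t)}.$$
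The denominator is at least $\delta$. By comparison of volumes, at most $5^d$ of the $\beta_j$ are nonzero at any point. Therefore
$$\sum_j|\varphi_j(t)-\varphi_j(t')|\le\frac2\delta\sum_j|\beta_j(t)-\beta_j(t')|\le\frac{4\cdot5^d}{\delta}\,|t-t'|.\tag{3}$$

For $t\in\Lambda$ and $y\in A$, define
$$s(t)=\sum_j\varphi_j(t)s_j\in A,\qquad z_y^t=\sum_j\varphi_j(t)F(y,s_j)\in Y.$$
By (1), $F_{t_j}(y,s_j)\le0$. Since $|\nabla F(y,s_j)|\le1$, we get $F_t(y,s_j)\le2\delta$ whenever $\varphi_j(t)>0$. Together with $C$-convexity, this gives
$$F(y,s(t))\le z_y^t,\qquad z_y^t(t)\le2\delta.\tag{4}$$
In particular, every $s(t)$ is an $\varepsilon$-solution.

Fix $x\in A$, and let $\Pi$ be the Euclidean projection onto $\Lambda$. By Brouwer's theorem, some $t^*\in\Lambda$ satisfies
$$t^*=\Pi\big(t^*+\nabla z_x^{t^*}\big).\tag{5}$$
This says that the affine function $z_x^{t^*}$ attains its maximum over $\Lambda$ at $t^*$. Hence, by (4),
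$$F(x,s(t^*))\le z_x^{t^*}\le2\delta e.\tag{6}$$

If $t\in\Lambda$ and $|t-t^*|\le\delta^2/(2\cdot5^d)$, then $\|z_x^t-z_x^{t^*}\|\le2\delta$ by (3), and so $F(x,s(t))\le\varepsilon e$. Thus the points $s(t)$, with $t$ in a $\delta^2/(2\cdot5^d)$-net of $\Lambda$, $\varepsilon$-dominate $A$. Such a net can be chosen with $O(\varepsilon^{-2d})$ points. □

For the lower bounds we use the following problems. Let $J$ be a finite set, and let $F:J\times J\to Y$ be skew-symmetric. Let $A$ be the simplex of probability vectors on $J$, whose vertices we identify with the elements of $J$. Extend $F$ bilinearly to $A\times A$. Then (A1) and (A2) hold, and $F(x,y)=(Tx)(y-x)$ for a linear mapping $T$. We call this vector variational inequality a *skew problem*.

For distinct $j,k\in G$, define $H(j,k)\in Y$ by
$$H_t(j,k)=\frac{|t-k|^2-|t-j|^2}{2\|k-j\|_\infty}=\frac{\langle\frac{j+k}2-t,\;k-j\rangle}{\|k-j\|_\infty},$$
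and put $H(j,j)=0$. Then $H$ is skew-symmetric.

All skew problems below satisfy $\|F\|\le\kappa:=1+\sqrt d\operatorname{diam}\Lambda$. Division by $\kappa$ puts them in $\mathcal M$ and changes $\varepsilon$ by a constant factor, so we omit it in the proofs.

For $t\in\mathbb R^d$, choose a nearest grid point $j=j(t)\in G$. Put $\sigma_l=1$ if $t_l\ge j_l$, and $\sigma_l=-1$ otherwise. Define
$$Q(t)=\{k\in G:\ k_l\in\{j_l,\,j_l+\sigma_lh\}\text{ for all }l\}.$$
This set has at most $2^d$ points, and its diameter in $\|\cdot\|_\infty$ is at most $h$.

**Lemma 3.1.**

(i) *$H_j(j,k)\ge h/2$ for distinct $j,k\in G$.*

(ii) *$H_t(j(t),k)\ge0$ for all $k\in G$, and $H_t(j(t),k)\ge h/2$ if $k\notin Q(t)$.*

(iii) *$H_t(k,k')\ge-dh$ for $k\in Q(t)$ and $k'\in G$.*

**Proof.** Part (i) follows from $|k-j|\ge\|k-j\|_\infty\ge h$.

For (ii), let $j=j(t)$. Each $j_l$ is a grid coordinate nearest to $t_l$, so
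$$a_l:=(t_l-k_l)^2-(t_l-j_l)^2=(k_l-j_l)^2-2(k_l-j_l)(t_l-j_l)\ge0.$$
Suppose that $k_l\notin\{j_l,j_l+\sigma_lh\}$. Then either $\sigma_l(k_l-j_l)<0$, or $|k_l-j_l|\ge2h$ and $|t_l-j_l|\le h/2$. In both cases $a_l\ge h|k_l-j_l|$. If $k\notin Q(t)$, then $\|k-j\|_\infty$ is attained at such a coordinate. This proves (ii).

For (iii), each $k_l$ is either a grid coordinate nearest to $t_l$ or lies within $h$ of $t_l$. Hence $|t-k'|^2-|t-k|^2\ge-dh^2$, and (iii) follows. □

Both orders in Theorem 3.2 are optimal, even among sets chosen with full knowledge of the problem.

**Theorem 3.3.** *For every small $\varepsilon>0$ there is a skew problem in $\mathcal M$ such that*

(i) *every subset of $A$ whose convex hull $\varepsilon$-dominates $A$ has $\Omega(\varepsilon^{-(m-1)})$ points;*

(ii) *every subset of $A$ that $\varepsilon$-dominates $A$ has $\Omega(\varepsilon^{-2(m-1)})$ points.*

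**Proof.** Take the largest $n$ with $h=1/n>4\varepsilon$. Let $J=G\times G$, and put
$$F_t\big((j,u),(k,w)\big)=\begin{cases}H_t(j,k),&j\ne k,\\ \langle t-j,\,w-u\rangle,&j=k.\end{cases}$$
For $s\in A$, let $\pi_j(s)$ be the mass of $s$ on $\{j\}\times G$. Suppose that $s$ $\varepsilon$-dominates the vertex $(j,u)$. By Lemma 3.1(i),
$$0\le\frac h2\big(1-\pi_j(s)\big)\le F_j\big((j,u),s\big)\le\varepsilon.\tag{7}$$
Hence $\pi_j(s)>1/2$.

If $s$ is a convex combination of points of a set, one of those points also has $\pi_j>1/2$. No point has this property for two indices $j$. A set as in (i) therefore has at least $(n+1)^d$ points.

For (ii), the affine function $F((j,u),s)$ is nonnegative at $j$ by (7), and it is at most $\varepsilon$ on $j+[-1,1]^d\subset\Lambda$. Thus
$$\|\nabla F((j,u),s)\|_1\le\varepsilon.$$
If $s$ also $\varepsilon$-dominates $(j',u')$, then $j'=j$, and
$$\nabla F((j,u),s)-\nabla F((j,u'),s)=\pi_j(s)(u'-u).$$
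It follows that $\|u-u'\|_1\le4\varepsilon<h$, so $u=u'$. Each point of $A$ therefore $\varepsilon$-dominates at most one of the $(n+1)^{2d}$ vertices. □

We next determine the cost of improving a single point.

**Theorem 3.4.** *The least worst-case cost of a scalarization method on $\mathcal M$ is $\Theta(\log(1/\varepsilon))$ if $m=2$, and $\Theta(\varepsilon^{-(m-2)})$ if $m\ge3$. The upper bounds are attained by a deterministic method. The lower bounds hold for skew problems, even for randomized methods with success probability $2/3$.*

**Proof.** *Upper bound.* We use the notation of the proof of Theorem 3.2. By (4) and (6), it suffices to find a solution $t^*$ of (5) and output $s(t^*)$. These solutions are the zeros of the continuous map
$$\Phi(t)=t-\Pi\big(\Pi t+\nabla z_x^{\Pi t}\big),\qquad t\in\mathbb R^d.$$
Since $t-\Phi(t)\in\Lambda$, the map $\Phi$ has Brouwer degree $1$ on an open cube containing $\Lambda$. Since $\Pi$ is nonexpansive, $O(1)$ queries at the multipliers $t_j$ determine $\Phi$ on any ball of radius $\delta$. We query each $t_j$ at most once.

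Suppose that $\Phi$ has nonzero degree on a cube of side $r\ge\delta$. Divide this cube into $2^d$ equal cubes, and determine $\Phi$ on their boundaries. This takes $O((r/\delta)^{d-1})$ queries. If $\Phi$ has a zero there, stop. Otherwise, continue with one of the smaller cubes on which the degree is nonzero.

Once $r<\delta$, another $O(1)$ queries determine $\Phi$ on the whole cube, which contains a zero. Summing over the scales gives $O(\log(1/\delta))$ queries for $d=1$, and $O(\delta^{-(d-1)})$ for $d\ge2$.

*Lower bound.* Take the largest $n$ with $h=1/n\ge200\cdot2^d\varepsilon$, and let $v:G\to D$ be admissible. Let
$$J=(G\times D)\cup\{x,y_0\},$$
where $x$ is the point to be dominated. Define a skew problem by
$$F_t\big((j,a),(k,b)\big)=\begin{cases}H_t(j,k),&j\ne k,\\ \mathbf 1_{\{a=v(j)\}}-\mathbf 1_{\{b=v(j)\}},&j=k,\end{cases}$$
$$F_t\big((k,b),x\big)=\frac h2-\langle t-k,b\rangle,\qquad F_t\big((k,b),y_0\big)=1,\qquad F_t(y_0,x)=1.$$

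Write $\hat k=(k,v(k))$. The number $F_t(\hat k,x)$ equals $H_t(k,k+hv(k))$ if $v(k)\ne0$, and $h/2$ otherwise. Lemma 3.1(ii) now shows that $\hat j\in S(t)$ for $j=j(t)$. Let the oracle return this vertex.

The set $A$ and the mapping $F(x,\cdot)$ do not depend on $v$, and $F(\hat j,\cdot)$ depends on $v$ only through $v(j)$. So each query can be simulated by one evaluation of $v$.

Let $s$ be an $\varepsilon$-solution with multiplier $t$ that $\varepsilon$-dominates $x$. Put $j=j(t)$ and $Q=Q(t)$. Let $\alpha$ and $\beta$ be the masses of $s$ on $x$ and $y_0$. Let $\pi$ be its mass on $\{\hat k:k\in Q\}$, and $\pi'$ its mass on the rest of $G\times D$. We apply the inequality $F_t(y,s)\le\varepsilon$ three times.

1. For $y=\hat j$, all terms of $F_t(y,s)$ are nonnegative. By Lemma 3.1(ii), $\beta\le\varepsilon$ and the mass on $(G\setminus Q)\times D$ is at most $2\varepsilon/h\le2^{-d}/100$.
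2. For $y=\hat k$ with $k\in Q$, Lemma 3.1(iii) shows that the mass on $\{(k,b):b\ne v(k)\}$ is at most $\varepsilon+dh$.
3. For $y=y_0$, we get $\alpha\le\pi+\pi'+\varepsilon$.

Since $\alpha+\beta+\pi+\pi'=1$, for small $\varepsilon$ these inequalities give
$$\pi'\le2^{-d}/50,\qquad \pi\ge2/5.\tag{8}$$

We claim that $v$ has a zero in $Q$. Otherwise, by admissibility, there is $w\in\{-1,1\}^d$ with $\langle w,v(k)\rangle=1$ for all $k\in Q$. Put $t'=j+w\in\Lambda$. Then $F_{t'}(x,\hat k)\ge1-3h/2$ for $k\in Q$, and $F_{t'}(x,(k,b))\ge-3$ for every $(k,b)$. For small $\varepsilon$, we obtain
$$F_{t'}(x,s)\ge\Big(1-\frac{3h}2\Big)\pi-3\pi'-\beta>\frac14>\varepsilon.$$
This contradicts $F(x,s)\le\varepsilon e$ and proves the claim.

By (8), a vertex of $G\times D$ with the largest mass under $s$ has the form $\hat k$ with $k\in Q$. So $3^d$ further evaluations of $v$, at $k$ and its neighbors, find a zero. The lower bounds follow from Lemma 2.3 and the remark after it. □

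## 4. Application

We now consider vector variational inequalities with explicit data, and then compare our results with vector optimization.

Let $Y=\mathbb R^m$, $C=\mathbb R^m_+$ and $e=(1,\dots,1)$. We return to the usual coordinates, in which $\Lambda$ is the standard simplex. Let $A$ be a unit cube, and let
$$F_i(x,y)=\langle T_i(x),y-x\rangle,\qquad i=1,\dots,m,$$
where the $T_i$ are monotone affine maps with rational coefficients. Put $T_\lambda=\sum_i\lambda_iT_i$. Each scalar problem is a monotone linear complementarity problem, hence a convex quadratic program, and can be solved exactly in polynomial time [18].

Consider the following problem.

$(\mathrm D_m)$ *Given $T_1,\dots,T_m$, a rational point $x\in A$ and a rational $\varepsilon>0$ in binary, find an $\varepsilon$-solution $s$ that $\varepsilon$-dominates $x$, together with its multiplier $\lambda$.*

**Theorem 4.1.** *Problem $(\mathrm D_2)$ is solvable in polynomial time. For every fixed $m\ge3$, problem $(\mathrm D_m)$ is PPAD-complete, even if all $T_i$ are strongly monotone.*

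**Proof.** *Two criteria.* Let $\rho$ be a bound for all $|F_i|$ on $A\times A$, of polynomial bit size. For $\tau\in[0,1]$, put $\lambda_\tau=(1-\tau,\tau)$ and choose $s_\tau\in S(\lambda_\tau)$.

Starting with $a=0$ and $b=1$, maintain
$$F_1(x,s_a)\le0,\qquad F_2(x,s_b)\le0.$$
By (1), this holds initially, and at least one coordinate of $F(x,s_\tau)$ is nonpositive for every $\tau$. So we can bisect until $2\rho(b-a)\le\varepsilon$.

If $s_a$ or $s_b$ dominates $x$, output it. Otherwise, $F_1(x,\cdot)-F_2(x,\cdot)$ changes sign on $[s_a,s_b]$. Let $s$ be its zero on this segment. By (1),
$$\lambda_aF(y,s)\le2\rho(b-a)\le\varepsilon\quad\text{for all }y\in A.$$
So $s$ is an $\varepsilon$-solution, and $y=x$ gives $F_1(x,s)=F_2(x,s)\le\varepsilon$.

*Membership in PPAD.* With $\Pi_\Lambda$ and $\Pi_A$ the Euclidean projections, consider the map
$$(\lambda,s)\mapsto\big(\Pi_\Lambda(\lambda+F(x,s)),\ \Pi_A(s-T_\lambda(s))\big)$$
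of $\Lambda\times A$ into itself. It is computable in polynomial time and has a Lipschitz constant of polynomial bit size. Finding a point that it moves by at most a given $\gamma>0$ is therefore in PPAD [10].

For a compact convex set $E$ and $p\in E$, the inequality $|p-\Pi_E(p+u)|\le\gamma$ implies $\langle u,p'-p\rangle\le\gamma(|u|+\operatorname{diam}E)$ for all $p'\in E$. So a suitable $\gamma$ of polynomial bit size gives
$$\lambda F(s,y)\ge-\varepsilon/2\quad\text{for all }y\in A,\qquad \max_iF_i(x,s)\le\lambda F(x,s)+\varepsilon/2.$$
By monotonicity, $(\lambda,s)$ solves $(\mathrm D_m)$.

*Hardness.* It suffices to treat $m=3$, since a criterion can be repeated. Let $f=(f_1,f_2)$ be a map as in Lemma 2.4. For $\lambda\in\Lambda$, put
$$\varphi(\lambda)=\Big(\frac{f_1}2,\ \frac{f_2}2,\ 1-\frac{f_1+f_2}2\Big)\in\Lambda,\qquad v(\lambda)=\varphi(\lambda)-\lambda,$$
where $f$ is evaluated at $(\min\{2\lambda_1,1\},\min\{2\lambda_2,1\})$. A zero of $v$ gives a fixed point of $f$. Moreover,
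$$\max_iv_i(\lambda)-\langle\lambda,v(\lambda)\rangle\ \ge\ \langle\varphi(\lambda)-\lambda,v(\lambda)\rangle=|v(\lambda)|^2.\tag{9}$$

It is enough to find $\lambda$ with $|v(\lambda)|<\delta$, for a suitable $\delta>0$ of polynomial bit size. Indeed, fix at each max gate a branch that is active at $\lambda$. On the resulting polytope $v$ is affine, and minimizing $\|v\|_\infty$ is a linear program of polynomial size. Its value is either $0$ or at least such a $\delta$, so solving it gives a zero of $v$.

Since $\max\{a,b\}=b+\max\{0,a-b\}$, we can write the circuit for $v$ as a recursion
$$w_k=\max\Big\{0,\ \sum_{i=1}^3\lambda_i\,\ell_{ki}(w_1,\dots,w_{k-1})\Big\},\tag{10}$$
with rational affine functions $\ell_{ki}$ of polynomial bit size. The first three variables equal $\lambda_1,\lambda_2,\lambda_3$. For the remaining gates, $\ell_{ki}$ does not depend on $i$. Each $v_i$ is an affine function of the variables. Append two more variables of the form (10), equal to the positive and negative parts of $\sum_i\lambda_iv_i$.

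Let $w(\lambda)\in\mathbb R^N$ be the resulting vector. There are now affine functions $z_i$ with
$$z_i(w(\lambda))=v_i(\lambda)-\langle\lambda,v(\lambda)\rangle,\qquad\text{and hence}\qquad\sum_i\lambda_iz_i(w(\lambda))=0.\tag{11}$$

In vector form, (10) reads $w=\max\{0,\sum_i\lambda_i(L_iw+b_i)\}$, with strictly lower triangular matrices $L_i$. Take $\theta^kw_k$ as new variables, for a small $\theta>0$ of polynomial bit size. We may then assume that the entries of $L_i$ have absolute value at most $1/(2N)$, and those of $b_i$ at most $1/2$.

By induction, $w(\lambda)\in[0,1]^N$. The maps $R_i(w)=w-L_iw-b_i$ are strongly monotone with modulus $1/2$, and (10) gives
$$\Big\langle\sum_i\lambda_iR_i(w(\lambda)),\ w-w(\lambda)\Big\rangle\ge0\quad\text{for all }w\in\mathbb R^N_+.\tag{12}$$

Write $z_i(w)=\langle a_i,w\rangle+c_i$ in the new variables. On $A=[0,1]\times[0,1]^N$, for $\eta>0$, define
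$$T_i(\sigma,w)=\big(\eta(1+\sigma)-z_i(w),\ \ \eta R_i(w)+\sigma a_i\big),\qquad x=(1,0).$$
The terms containing $a_i$ form a skew-symmetric map, so $T_i$ is strongly monotone with modulus $\eta/2$. By (11) and (12), the point $s^*=(0,w(\lambda))$ belongs to $S(\lambda)$. A direct computation gives
$$F_i(x,s^*)=z_i(w(\lambda))-\eta\big(2+\langle b_i,w(\lambda)\rangle\big)\ge z_i(w(\lambda))-\eta(2+N).\tag{13}$$

Let $(\lambda,s)$ solve $(\mathrm D_3)$, and put $y=(s+s^*)/2$. Since $s-y=y-s^*$,
$$\varepsilon\ge\langle T_\lambda(y),s-y\rangle\ge\langle T_\lambda(y)-T_\lambda(s^*),y-s^*\rangle\ge\frac\eta8|s-s^*|^2.$$
Combining this with (9), (11), (13) and $F_i(x,s)\le\varepsilon$, we get
$$|v(\lambda)|^2\le\eta(2+N)+\varepsilon+\max_i|T_i(x)|\sqrt{8\varepsilon/\eta}.$$
Choose first $\eta$ and then $\varepsilon$, both of polynomial bit size, so that the right side is less than $\delta^2$. This completes the reduction. □

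For the rest of the section we use the conventions of Section 2 again.

**Remark 4.1.** Let $F(x,y)=f(y)-f(x)$ define a problem in $\mathcal M$. The optimization bounds quoted in Section 1 arise as follows.

The first follows by approximating $\operatorname{conv}f(A)$ by a polytope [5]. The second is the grid argument of [21]: cover $f(A)$ by $O(\varepsilon^{-d})$ columns parallel to $e$, and keep an almost lowest point in each.

For the third, put $\psi(t)=\min_yF_t(x,y)\le0$. In $O(\log(1/\varepsilon))$ queries, the ellipsoid method with certificates [20] gives points $s_j\in S(t_j)$ and convex weights $\xi_j$ such that
$$\sum_j\xi_jF_t(x,s_j)\le\max_j\psi(t_j)+\varepsilon\quad\text{for all }t\in\Lambda.$$
Then $\sum_j\xi_js_j$ $\varepsilon$-dominates $x$. It is an $\varepsilon$-solution for the maximizing $t_j$, because $F(y,s)=F(x,s)-F(x,y)$. Monotone equilibrium problems lack this identity.

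**Example 4.1.** In Theorem 3.1, the dominating point cannot always be chosen efficient. Let $A=[-1,1]^2$, $C=\mathbb R^2_+$, and
$$F(x,y)=(x_2y_1-x_1y_2,\ y_1-x_1).$$
Then (A1) and (A2) hold. If $s$ dominates $(1,0)$, then $s_2\ge0$. Take $y=(-1,s_2)$ if $s_1>-1$, and $y=(-1,-1)$ if $s_1=-1$. In both cases $F(s,y)\in-C\setminus\{0\}$, so $s$ is not efficient. In particular, the closure in Theorem 3.1(ii) is needed.

**Example 4.2.** In Theorem 3.2, the $\varepsilon$-solutions cannot be replaced by any number of exact solutions that is independent of the problem. Consider the skew problem with $J=G$ and $F=H/\kappa$. By Lemmas 2.1 and 3.1(ii), every weakly efficient solution $s$ is supported in some $Q(t)$.

Let $j\in G\setminus Q(t)$. Choose $w\in\{-1,1\}^d$ with $w_l(j_l-k_l)=|j_l-k_l|$ for all $k\in Q(t)$ and all $l$. For $k\in Q(t)$,
$$H_{j+w}(j,k)=H_j(j,k)+\frac{\|j-k\|_1}{\|j-k\|_\infty}\ge1.$$
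Hence, for $\varepsilon<1/\kappa$, the point $s$ $\varepsilon$-dominates at most $2^d$ vertices. At least $((n+1)/2)^d$ weakly efficient solutions are needed to $\varepsilon$-dominate $A$, and $n$ is arbitrary.
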